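\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\date{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\PR}{\mathcal{P}_r}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\centerline{{\bf Exact and approximate Monge solutions continuous in a parameter}}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
We study transportation problems whose cost function and marginals are continuous in a parameter. Suppose that the first marginals have no atoms and the parameter space is finite-dimensional or, more generally, is a metric $C$-space. We prove that after a generic, arbitrarily small perturbation of the cost the optimal plan is unique, is generated by a Monge mapping and is continuous, for all values of the parameter at once. The unperturbed problem has approximate Monge solutions that are jointly continuous almost everywhere. The same holds for every metric parameter space if the first marginals are continuous in variation or dominated by one measure. We characterize the families of first marginals for which these conclusions are true, and show that over the Hilbert cube there may be no continuous family of Monge plans at all. Continuity of the optimal cost and existence of continuous approximate Kantorovich plans are established for arbitrary topological parameter spaces, without tightness, metrizability or completeness.

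\vskip .1in

\section{Introduction}

Let $\mu$ and $\nu$ be Radon probability measures on spaces $X$ and $Y$, and let $h$ be a cost function on $X\times Y$. The Kantorovich problem asks for the least value $K_h(\mu,\nu)$ of
$$
\int h\, d\sigma
$$
on the set $\Pi(\mu,\nu)$ of plans, that is, of measures on $X\times Y$ with marginals $\mu$ and $\nu$. In the Monge problem only plans concentrated on graphs of mappings are allowed. For continuous costs on Polish spaces and non-atomic $\mu$ the two infima agree (see \cite{Pr}), but the second need not be attained. We refer to \cite{BK} and \cite{V} for the general theory.

Suppose that the data $\mu_t,\nu_t,h_t$ depend continuously on a parameter $t\in T$. Continuity with respect to the marginals was studied in \cite{Be} and \cite{GS}. Bogachev and Popova \cite{BP} (see also \cite{BP24} and the survey \cite{B22}) proved that the optimal cost is sequentially continuous under a uniform tightness assumption. For metric $T$ and complete metric $X$ and $Y$ they obtained $\varepsilon$-optimal plans continuous in $t$, see \cite[Theorem~3.7]{BP}. They showed that this is false for $\varepsilon=0$ and raised the question of approximate Monge solutions. Popova \cite[Theorem~3.3]{Po} constructed such solutions, continuous in the sense of convergence almost everywhere, for non-atomic measures $\mu_t$ on a Polish space that are continuous in $t$ \emph{in variation}. As far as we know, this is the strongest selection theorem for the Monge problem with two varying marginals. It does not treat weakly continuous $\mu_t$ or exact solutions.

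We prove the following. In items 1--3 all spaces are metric and $Y$ is complete.

1. Let $\mu_t$ be non-atomic and weakly continuous. Assume that $T$ is a $C$-space (for example, is finite-dimensional), or that $\mu_t$ is continuous in variation, or that all $\mu_t$ are absolutely continuous with respect to one measure. Then for a generic $g\in C_b(T\times X\times Y)$ and for \emph{every} $t$ the problem with the cost $h_t+g_t$ has a unique optimal plan. This plan is a Monge plan and is continuous in $t$. For the cost $h_t$ itself there are $\varepsilon$-optimal Monge mappings that are almost everywhere jointly continuous in $(t,x)$ (see Corollary~\ref{c-main}).

2. For an arbitrary metric $T$, each of these two conclusions, required for all $Y$, $\nu_t$ and $h_t$, is equivalent to one condition on the family $\mu_t$ (see Theorem~\ref{t-main}).

3. For every strongly infinite-dimensional $T$, in particular for the Hilbert cube, there are weakly continuous non-atomic measures $\mu_t$ on the square that cannot be transported to Lebesgue measure by any continuous family of Monge plans (see Theorem~\ref{t-counter}). So whether weak continuity suffices in Popova's theorem depends on the dimension of the parameter space.

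4. The optimal cost is continuous, and there are $\varepsilon$-optimal plans jointly continuous in $(t,\varepsilon)$, for every topological space $T$ and all completely regular $X$ and $Y$ (see Theorem~\ref{t-general}).

For a single pair of marginals, uniqueness for generic costs is known, see \cite{L} and \cite{MR}. This covers countably many values of $t$, but not all of them (see Example~\ref{e-atoms}). Several of our tools are borrowed. Item 4 combines block approximation of plans (cf. \cite{CDPS}) with quadratic regularization (cf. \cite{LMM}). The Baire category argument follows the scheme of the variational principle in \cite{DGZ}. As in \cite{Po}, we use a simultaneous Skorohod representation, which goes back to \cite{BD}. The inductive use of covers of a $C$-space is modelled on \cite{U}. For measures continuous in variation a parametric Lyapunov theorem was proved in \cite{CCF}, and a topological obstruction of a kind similar to item 3 was found in \cite{D}.

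\section{Notation and terminology}

The spaces $X$ and $Y$ are always completely regular and Hausdorff. We write $\PR(X)$ for the space of Radon probability measures with the weak topology, $\|\mu\|$ for the variation norm, and $\mu(f)$ for the integral of $f$. Plans and products of measures are understood as Radon measures. The space $C_b(X)$ of bounded continuous functions carries the uniform norm, $I=[0,1]$, and $\lambda$ is Lebesgue measure on $I$ or on the circle $\mathbb{S}=\mathbb{R}/\mathbb{Z}$. A subscript $t$ denotes the section of a mapping defined on a product with $T$.

The standard facts on weak convergence used below can be found in \cite{B07} and \cite{B18}. By Alexandrov's criterion, a net $\sigma_\alpha$ of Radon probability measures converges to a Radon probability measure $\sigma$ exactly when $\liminf\sigma_\alpha(G)\ge\sigma(G)$ for all open $G$. Hence $\PR(X\times Y)$ is a topological subspace of the compact space $\PR(\beta X\times\beta Y)$, where $\beta$ denotes the Stone--\v{C}ech compactification.

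A family $(\mu_t,\nu_t,h_t)$, $t\in T$, is called \emph{admissible} if $t\mapsto\mu_t\in\PR(X)$, $t\mapsto\nu_t\in\PR(Y)$ and $h\colon T\times X\times Y\to\mathbb{R}$ are continuous and for all $t_0\in T$, $\delta>0$ there are a neighborhood $V$ of $t_0$ and a number $R>0$ such that
\begin{equation}\label{ui}
\int (|h_t|-R)^+\, d\sigma\le\delta\qquad\forall\, t\in V,\ \sigma\in\Pi(\mu_t,\nu_t).
\end{equation}
Admissibility is preserved when a bounded continuous function is added to $h$. In \cite{BP} and \cite{Po} it is assumed that $0\le h_t(x,y)\le a_t(x)+b_t(y)$, where the integrals of $a_t$ over $\{a_t\ge R\}$ against $\mu_t$ and of $b_t$ over $\{b_t\ge R\}$ against $\nu_t$ tend to zero uniformly in $t$ as $R\to\infty$. This implies (\ref{ui}), since $(a+b-R)^+\le (a-R/2)^++(b-R/2)^+$. We set
$$
\Pi_t=\Pi(\mu_t,\nu_t),\quad K(t)=K_{h_t}(\mu_t,\nu_t),\quad E=\{(t,\sigma)\colon \sigma\in\Pi_t\}.
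$$
A plan $\sigma\in\Pi_t$ is $\varepsilon$-optimal if $\sigma(h_t)\le K(t)+\varepsilon$.

The rest of this section concerns metric spaces. Their products carry the sum of the metrics, and the weak topology is generated by the Kantorovich--Rubinshtein metric
$$
d_{KR}(\mu,\nu)=\sup\{\mu(f)-\nu(f)\colon f\in{\rm Lip}_1,\ |f|\le1\}.
$$
Mappings that transport measures are assumed to be Borel with separable range, so that Luzin's theorem applies. The image of $\mu$ under $x\mapsto(x,F(x))$ is denoted by $[\mu,F]$ and is called a \emph{Monge plan}. Clearly,
$$
d_{KR}([\mu,F],[\mu,F'])\le\int d(F,F')\, d\mu .
$$
We use the \emph{mapping theorem} in the following form. If $t_n\to t$, $\rho_n\to\rho$ in $\PR(Z)$ and $\Phi\colon T\times Z\to Z'$ is continuous at $(t,z)$ for $\rho$-a.e. $z$, then $\rho_n\circ\Phi_{t_n}^{-1}\to\rho\circ\Phi_t^{-1}$. This is the usual statement applied to $\delta_{t_n}\otimes\rho_n$. We also use P\'olya's theorem: for a continuous family of non-atomic measures on the line the distribution functions are continuous in $t$ in the uniform norm.

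The next standard device will be called \emph{patching}. Let $C_t$, $t\in T$, be convex subsets of a vector space. Suppose that each point of the metric space $T$ has a neighborhood on which the sets $C_t$ have a common element. A subordinate locally finite partition of unity $\{\varphi_a\}$ then gives a selection of the form $\sum_a\varphi_a(t)c_a\in C_t$.

A metric space $T$ is a \emph{$C$-space} if for every sequence of open covers $\mathcal{U}_n$ there are families $\mathcal{V}_n$ of pairwise disjoint open sets such that each member of $\mathcal{V}_n$ lies in a member of $\mathcal{U}_n$ and $\bigcup_n\mathcal{V}_n$ covers $T$. Every metric space that is a countable union of subspaces of finite covering dimension is a $C$-space (see \cite{AG} and \cite[Section~6.3]{E}).

A closed set $L$ is a partition between $A$ and $B$ if its complement is a union of two disjoint open sets containing $A$ and $B$, respectively. The space $T$ is \emph{strongly infinite-dimensional} if it contains a sequence of pairs $(A_n,B_n)$ of disjoint closed sets such that $\bigcap_nL_n\ne\emptyset$ for any partitions $L_n$ between $A_n$ and $B_n$. The Hilbert cube has this property (see \cite[Section~6.1]{E}). Hence so does every metric space containing it, for instance, every infinite-dimensional Banach space.

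\section{Main results}

We begin with the Kantorovich problem. Up to and including Theorem~\ref{t-general}, $T$ is any topological space and $(\mu_t,\nu_t,h_t)$ is an admissible family.

\begin{lemma}\label{l-cont}
{\rm(i)} If $Z$ is completely regular and $g\in C_b(T\times Z)$, then $\sigma(g_t)$ is continuous on $T\times\PR(Z)$. Consequently, $\mu\otimes\nu$ is continuous in $(\mu,\nu)$, the image $\sigma\circ\Phi_t^{-1}$ is continuous in $(t,\sigma)$ if $\Phi$ is continuous, and $\sigma(h_t)$ is continuous on $E$.

{\rm(ii)} If $t_\alpha\to t$ and $\sigma_\alpha\in\Pi_{t_\alpha}$, then a subnet of $\sigma_\alpha$ converges to a plan in $\Pi_t$.
\end{lemma}
\begin{proof}
(i) Let $|g|\le1$. Fix $(t_0,\sigma_0)$, $\delta>0$ and a compact set $C$ with $\sigma_0(C)>1-\delta$. By compactness there are open sets $V\ni t_0$ and $G\supset C$ with $|g_t-g_{t_0}|<\delta$ on $G$ for $t\in V$. For $\sigma$ near $\sigma_0$ we have $\sigma(G)>1-\delta$, so $|\sigma(g_t)-\sigma(g_{t_0})|\le3\delta$. This proves the first claim. Applied twice, it gives the continuity of products. Applied to compositions with $\Phi$, it gives the continuity of images. By (\ref{ui}), near each point of $E$ the function $\sigma(h_t)$ differs by at most $\delta$ from the integral of a truncation of $h_t$, so it is continuous too.

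(ii) A subnet converges in $\PR(\beta X\times\beta Y)$. The limit has marginals $\mu_t$ and $\nu_t$, so it is concentrated on a $\sigma$-compact subset of $X\times Y$ and belongs to $\Pi_t$.
\end{proof}

For $\sigma\in\Pi(\mu,\nu)$ put
\begin{equation}\label{chi}
\chi(\sigma)=\sup\{2\sigma(\varphi)-(\mu\otimes\nu)(\varphi^2)\colon\varphi\in C_b(X\times Y)\}\ge1 .
\end{equation}
Since $C_b(X\times Y)$ is dense in $L^2(\mu\otimes\nu)$, we have $\chi(\sigma)=(\mu\otimes\nu)(f^2)$ if $\sigma$ has a density $f$ with respect to $\mu\otimes\nu$, and $\chi(\sigma)=+\infty$ otherwise.

\begin{lemma}\label{l-local}
Let $O$ be an open neighborhood of $\sigma\in\Pi_{t_0}$. There are a neighborhood $V$ of $t_0$ and a bounded continuous function $f>0$ on $V\times X\times Y$ such that for all $t\in V$, $x\in X$, $y\in Y$
\begin{equation}\label{bist}
\int f_t(x',y)\,\mu_t(dx')=\int f_t(x,y')\,\nu_t(dy')=1,
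\end{equation}
and the plans $\pi_t=f_t\cdot(\mu_t\otimes\nu_t)$ satisfy $\pi_{t_0}\in O$ and $\chi(\pi_{t_0})\le\chi(\sigma)$. Both $\pi_t$ and $\chi(\pi_t)$ are continuous on $V$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_{t_0}$, $\nu=\nu_{t_0}$. We may assume that $O$ is defined by finitely many continuous functions on $\beta X\times\beta Y$. Take finite partitions of unity $\{\varphi_i\}$ on $\beta X$ and $\{\psi_j\}$ on $\beta Y$ such that these functions have small oscillation on every set $\{\varphi_i>0\}\times\{\psi_j>0\}$. Put
$$
p(x,y)=\sum_{i,j}c_{ij}\varphi_i(x)\psi_j(y),\qquad c_{ij}=\frac{\sigma(\varphi_i\psi_j)}{\mu(\varphi_i)\nu(\psi_j)},
$$
with $c_{ij}=1$ when the denominator vanishes. Then $p$ satisfies (\ref{bist}) for $t=t_0$. The measures $\varphi_i\psi_j\cdot\sigma$ and $c_{ij}\varphi_i\psi_j\cdot(\mu\otimes\nu)$ have equal masses, so $p\cdot(\mu\otimes\nu)\in O$ if the oscillations are small enough. The Jensen and Cauchy inequalities give
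$$
(\mu\otimes\nu)(p^2)\le\sum_{i,j}c_{ij}^2\,\mu(\varphi_i)\nu(\psi_j)\le\chi(\sigma).
$$
These properties persist if $p$ is replaced by $(1-\delta)p+\delta$ with small $\delta>0$, so we may assume that $\inf p>0$. Set
$$
f_t(x,y)=1+p(x,y)-\mu_t(p(\cdot,y))-\nu_t(p(x,\cdot))+(\mu_t\otimes\nu_t)(p).
$$
Then (\ref{bist}) holds and $f_{t_0}=p$. Since $p$ is a finite sum of products, $f_t$ is continuous in $t$ in the uniform norm. So it is positive and uniformly bounded near $t_0$. The last claim follows from Lemma~\ref{l-cont}.
\end{proof}

\begin{theorem}\label{t-general}
Let $T$ be a topological space, let $X$ and $Y$ be completely regular, and let $(\mu_t,\nu_t,h_t)$ be admissible. Then $K(t)$ is attained and is continuous in $t$. There are $\varepsilon$-optimal plans $\sigma_t^\varepsilon\in\Pi_t$ continuous in $(t,\varepsilon)\in T\times(0,+\infty)$. If the optimal plan is unique for each $t$, then it is continuous in $t$.
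\end{theorem}
\begin{proof}
For $r\ge0$ let
$$
S(t,r)=\inf_{\sigma\in\Pi_t}J(t,r,\sigma),\qquad J(t,r,\sigma)=\sigma(h_t)+r\chi(\sigma),
$$
where $0\cdot\infty=0$. By Lemma~\ref{l-cont}(i) and (\ref{chi}), $J$ is jointly lower semicontinuous. By Lemma~\ref{l-cont}(ii), the infimum is attained and $S$ is lower semicontinuous. It is finite because $\chi(\mu_t\otimes\nu_t)=1$.

Given $(t_0,r_0)$ and $\delta>0$, apply Lemma~\ref{l-local} to a minimizer. We get plans $\pi_t$ with $J(t_0,r_0,\pi_{t_0})<S(t_0,r_0)+\delta$. The function $J(t,r,\pi_t)$ is continuous and majorizes $S$. Thus $S$ is continuous, and so is $K=S(\cdot,0)$.

It follows that if $(t_\alpha,r_\alpha)\to(t,r)$, then every limit point of the corresponding minimizers is a minimizer at $(t,r)$. By Lemma~\ref{l-cont}(ii), they converge whenever the minimizer at $(t,r)$ is unique. For $r=0$ this is the last assertion. For $r>0$ the minimizer $\sigma_{t,r}$ is unique by strict convexity, hence is continuous in $(t,r)$.

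Since $\chi\ge1$, we have $S(t,r)\ge S(t,r')+r-r'$ for $r>r'$. So the equation $S(t,r)=K(t)+\varepsilon$ has a unique root $r(t,\varepsilon)>0$. This root is continuous, because $S$ is continuous and strictly increasing in $r$. It remains to put $\sigma_t^\varepsilon=\sigma_{t,r(t,\varepsilon)}$.
\end{proof}

This removes the Prohorov property from \cite[Corollary~3.6]{BP}, and all metrizability and completeness assumptions from \cite[Theorem~3.7]{BP}.

We now turn to the Monge problem. From here on $T$, $X$ and $Y$ are metric spaces. We say that a continuous family $\mu_t\in\PR(X)$ \emph{admits randomization} if for every continuous $\eta\colon T\to(0,+\infty)$ there is a continuous function $w\colon T\times X\to I$ with
\begin{equation}\label{rand}
d_{KR}([\mu_t,w_t],\mu_t\otimes\lambda)<\eta(t)\qquad\forall\, t\in T .
\end{equation}
Thus $w_t(x)$ imitates a uniform random variable independent of $x$. In this case, for every open set $O\subset T\times\PR(X\times I)$ containing all points $(t,\mu_t\otimes\lambda)$, one can choose $w$ with $(t,[\mu_t,w_t])\in O$ for all $t$. Indeed, take for $\eta(t)$ the minimum of $1$ and the distance from $(t,\mu_t\otimes\lambda)$ to the complement of $O$.

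Three lemmas are needed.

\begin{lemma}\label{l-luzin}
Let $\sigma_t=[\mu_t,W_t]$ be a continuous family of Monge plans on $X\times I$ and let $\eta>0$ be continuous on $T$. There is a continuous function $\zeta\colon T\times X\to I$ with $\mu_t(|\zeta_t-W_t|)<\eta(t)$ for all $t$.
\end{lemma}
\begin{proof}
The set $C_t$ of continuous $z\colon X\to I$ with $\int|z(x)-s|\,\sigma_t(dx\, ds)<\eta(t)$ is convex, and is nonempty by Luzin's theorem. For fixed $z$ this inequality defines an open subset of $T$. So patching applies.
\end{proof}

\begin{lemma}\label{l-atoms}
Suppose that $\mu_t$ admits randomization and $u\colon T\times X\to\mathbb{R}$ is continuous. There is a continuous function $p\colon T\times X\to I$ such that $\mu_t\circ(u_t+p_t)^{-1}$ is non-atomic for every $t$.
\end{lemma}
\begin{proof}
For $\rho\in\PR(\mathbb{R})$ and $r>0$ put
$$
q_r(\rho)=\sup_{a\in\mathbb{R}}\int(1-|z-a|/r)^+\,\rho(dz).
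$$
This quantity is Lipschitz in $d_{KR}$ and majorizes the masses of all atoms of $\rho$. Let $\mathcal{H}_k$ be the set of $p\in C_b(T\times X)$ such that
$$
\sup_t q_r\bigl(\mu_t\circ(u_t+p_t)^{-1}\bigr)<1/k\quad\hbox{for some } r>0 .
$$
It is open, since the left-hand side is $r^{-1}$-Lipschitz in $p$.

To see that $\mathcal{H}_k$ is dense, fix $p$ and $\delta>0$, and let $r=\delta/(4k)$. For $\tau\in\PR(X\times I)$ let $\rho(t,\tau)$ be the distribution of $u_t(x)+p_t(x)+\delta s$ under $\tau$. The measure $\rho(t,\mu_t\otimes\lambda)$ has a density bounded by $1/\delta$, so the value of $q_r$ on it is at most $1/(4k)$. Randomization for the open set $\{(t,\tau)\colon q_r(\rho(t,\tau))<1/(2k)\}$ yields $w$ with $p+\delta w\in\mathcal{H}_k$. By Baire's theorem, $\bigcap_k\mathcal{H}_k$ contains a function within distance $1/2$ of the constant $1/2$.
\end{proof}

The next lemma is a version of the representation from \cite{BD}. We include a proof because we need joint continuity.

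\begin{lemma}\label{l-skor}
Let $Y$ be complete and let $\nu_t\in\PR(Y)$ be continuous. There is a mapping $\xi\colon T\times I\to Y$ such that, for every $t$, one has $\lambda\circ\xi_t^{-1}=\nu_t$ and $\xi$ is continuous at $(t,s)$ for $\lambda$-a.e. $s$.
\end{lemma}
\begin{proof}
For each $k\ge1$ take a locally finite partition of unity $\{\psi_j^k\}$ on $Y$, with linearly ordered indices and supports of diameter at most $2^{-k}$. For a word $\omega=(j_1,\ldots,j_k)$ put $\psi_\omega=\psi^1_{j_1}\cdots\psi^k_{j_k}$ and $D_\omega=\{\psi_\omega>0\}$. For the empty word put $D_\omega=Y$. Pick a point $y_\omega$ in every nonempty $D_\omega$.

Let $\Delta_\omega(t)$ be the open interval of length $\nu_t(\psi_\omega)$ with left endpoint $\nu_t(\sum_{\omega'<\omega}\psi_{\omega'})$, where the sum is over lexicographically smaller words of the same length. The endpoints are continuous in $t$, and extending a word shrinks its interval. For words of length $k$ the intervals are disjoint. Their total length is $1$, since $\nu_t$ is Radon and a compact set meets only finitely many of the corresponding sets $D_\omega$.

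Let $\xi^k(t,s)=y_\omega$, where $\omega$ is the longest word of length at most $k$ with $s\in\Delta_\omega(t)$, or the empty word if there is none. Then $d(\xi^k,\xi^l)\le2^{-k}$ for $l\ge k$. So the limit $\xi$ exists, and each $\xi_t$ is Borel with separable range. On the open set $\{(t,s)\colon s\in\Delta_\omega(t)\}$ it takes values in the closure of $D_\omega$. For fixed $t$ almost every $s$ lies in intervals of words of all lengths, and $\xi$ is continuous at such points $(t,s)$. Finally, for bounded $f\in{\rm Lip}_1$, summing over words of length $k$ gives $|\lambda(f\circ\xi_t)-\nu_t(f)|\le2^{-k}$. Hence $\lambda\circ\xi_t^{-1}=\nu_t$.
\end{proof}

\begin{theorem}\label{t-main}
Let $T$ and $X$ be metric spaces and let $t\mapsto\mu_t\in\PR(X)$ be continuous. The following are equivalent, where {\rm(b)}, {\rm(c)} and {\rm(d)} are required for all complete metric spaces $Y$ and all admissible families $(\mu_t,\nu_t,h_t)$ with these first marginals.

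{\rm(a)} The family $\mu_t$ admits randomization.

{\rm(b)} For every $\varepsilon>0$ there is $F\colon T\times X\to Y$ such that, for every $t$, the measure $[\mu_t,F_t]$ is an $\varepsilon$-optimal plan in $\Pi_t$ and $F$ is continuous at $(t,x)$ for $\mu_t$-a.e. $x$.

{\rm(c)} For every $\varepsilon>0$ there are $\varepsilon$-optimal Monge plans $\sigma_t\in\Pi_t$ continuous in $t$.

{\rm(d)} There is a dense $G_\delta$-set $\mathcal{G}\subset C_b(T\times X\times Y)$ such that, for all $g\in\mathcal{G}$ and all $t\in T$, the cost $h_t+g_t$ has exactly one optimal plan in $\Pi_t$. This plan is a Monge plan and is continuous in $t$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). We first reduce the problem to the target $(I,\lambda)$. Apply Lemma~\ref{l-local} to an optimal plan at each point of $T$. By Lemma~\ref{l-cont} and Theorem~\ref{t-general}, the resulting densities can be chosen so that in a neighborhood of this point
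\begin{equation}\label{epsopt}
\int h_tf_t\, d(\mu_t\otimes\nu_t)<K(t)+\varepsilon .
\end{equation}
Combining them by a partition of unity, we obtain a continuous function $f>0$ on $T\times X\times Y$, bounded locally in $t$, that satisfies (\ref{bist}) and (\ref{epsopt}) for all $t$.

Take $\xi$ from Lemma~\ref{l-skor} and set
$$
\Lambda=\Bigl\{(t,\tau)\colon\tau\in\Pi(\mu_t,\lambda),\ \int h_t(x,\xi_t(s))\,\tau(dx\, ds)\ge K(t)+\varepsilon\Bigr\}.
$$
This set is closed in $T\times\PR(X\times I)$. Indeed, if $(t_n,\tau_n)\in\Lambda$ converge to $(t,\tau)$, then $\tau\in\Pi(\mu_t,\lambda)$. By the mapping theorem the images of $\tau_n$ under $(x,s)\mapsto(x,\xi_{t_n}(s))$, which lie in $\Pi_{t_n}$, converge to the corresponding image of $\tau$. So the inequality passes to the limit by Lemma~\ref{l-cont} and the continuity of $K$.

It suffices to find a \emph{continuous} function $v\colon T\times X\to I$ such that
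\begin{equation}\label{goal}
\mu_t\circ v_t^{-1}=\lambda,\qquad (t,[\mu_t,v_t])\notin\Lambda\qquad\forall\, t\in T .
\end{equation}
Then $F(t,x)=\xi(t,v(t,x))$ has all the properties in (b).

The function $\int_0^sf_t(x,\xi_t(r))\, dr$ is continuous in $(t,x,s)$ by dominated convergence. In $s$ it increases strictly from $0$ to $1$. Hence its inverse $\Theta(t,x,\cdot)$ is jointly continuous. Let $\tau_t$ be the image of $\mu_t\otimes\lambda$ under $\Phi_t(x,s)=(x,\Theta(t,x,s))$. It is continuous in $t$ and has the density $f_t(x,\xi_t(s))$ with respect to $\mu_t\otimes\lambda$. By (\ref{bist}) and (\ref{epsopt}), $\tau_t\in\Pi(\mu_t,\lambda)$ and $(t,\tau_t)\notin\Lambda$. Therefore
$$
\gamma(t)=\tfrac14\min\{1,\dist((t,\tau_t),\Lambda)\}
$$
is positive and continuous.

Apply randomization to the open set $\{(t,\tau)\colon d_{KR}(\tau\circ\Phi_t^{-1},\tau_t)<\gamma(t)\}$. For the resulting $w$, the function $u^0(t,x)=\Theta(t,x,w(t,x))$ satisfies $d_{KR}([\mu_t,u_t^0],\tau_t)<\gamma(t)$. Let $p$ be given by Lemma~\ref{l-atoms} for the function $(1-\gamma)u^0/\gamma$, and put $u=(1-\gamma)u^0+\gamma p$. Then $u$ takes values in $I$, the measures $\rho_t=\mu_t\circ u_t^{-1}$ are non-atomic, and $|u-u^0|\le\gamma$. Hence
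$$
d_{KR}(\rho_t,\lambda)\le d_{KR}([\mu_t,u_t],\tau_t)<2\gamma(t).
$$
Let $G_t$ be the distribution function of $\rho_t$ and let $v_t=G_t\circ u_t$. Then $\mu_t\circ v_t^{-1}=\lambda$, and $v$ is continuous by P\'olya's theorem. On $I$ the metric $d_{KR}$ equals the Kantorovich metric, which is the $L^1$-distance between quantile functions. So
$$
\mu_t(|v_t-u_t|)=\int_0^1|s-G_t^{-1}(s)|\, ds=d_{KR}(\rho_t,\lambda)<2\gamma(t).
$$
Thus $d_{KR}([\mu_t,v_t],\tau_t)<4\gamma(t)$, which proves (\ref{goal}).

(b)$\Rightarrow$(c) follows from the mapping theorem.

(c)$\Rightarrow$(d). Let $\mathcal{B}_k$ be the convex set of continuous functions $b\colon X\times Y\to I$ such that
$$
b(x,y)+b(x,y')\le1\quad\hbox{whenever } d(y,y')\ge1/k,
$$
and put $\kappa_k(\sigma)=\inf\{\sigma(1-b)\colon b\in\mathcal{B}_k\}$. We claim that $\sigma$ is a Monge plan if and only if $\kappa_k(\sigma)=0$ for all $k$.

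Let $\sigma=[\mu,F]$ and let $C$ be a compact set on which $F$ is continuous. Choose $r\in(0,1/(4k))$ such that $d(F(x),F(x'))<1/(2k)$ for $x,x'\in C$ with $d(x,x')<2r$. Let $\Gamma$ be the graph of $F|_C$ and $b=(1-\dist(\cdot,\Gamma)/r)^+$. If $b(x,y)>0$ and $b(x,y')>0$, then $d(y,y')<2r+1/(2k)<1/k$. Hence $b\in\mathcal{B}_k$ and $\kappa_k(\sigma)\le1-\mu(C)$, which is arbitrarily small by Luzin's theorem.

Conversely, take $b_k\in\mathcal{B}_k$ with $\sigma(1-b_k)<2^{-k}$. The set where $b_k\to1$ has full measure and meets each fiber $\{x\}\times Y$ at most once. It contains an increasing sequence of compact sets whose union has full measure. Each of them is the graph of a continuous mapping on a compact subset of $X$. So $\sigma$ is a Monge plan, and the claim is proved.

Let $\mathcal{G}_k$ be the set of $g\in C_b(T\times X\times Y)$ for which there is a number $\theta>0$ with the following property: for every $t$, every plan $\pi\in\Pi_t$ that is $\theta$-optimal for $h_t+g_t$ satisfies $\kappa_k(\pi)\le1/k$. This set is open, because $\theta/2$ serves for all functions within distance $\theta/4$ of $g$.

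We show that $\mathcal{G}_k$ is dense. Fix $g$ and $\delta\in(0,1)$. Put $\theta=\delta/(3k)$ and let $K'(t)$ be the optimal cost for $h'_t=h_t+g_t$. By (c) there is a continuous family of Monge plans $\sigma_t$ that are $\theta$-optimal for $h'_t$. The convex sets $\{b\in\mathcal{B}_k\colon\sigma_t(1-b)<\theta\}$ are nonempty, and for fixed $b$ the inequality is an open condition on $t$. Patching gives a continuous function $b$ on $T\times X\times Y$ with $b_t\in\mathcal{B}_k$ and $\sigma_t(1-b_t)<\theta$. If $\pi\in\Pi_t$ is $\theta$-optimal for $h'_t+\delta(1-b_t)$, then
\begin{align*}
K'(t)+\delta\pi(1-b_t)&\le\pi(h'_t)+\delta\pi(1-b_t)\\
&\le\sigma_t(h'_t)+\delta\sigma_t(1-b_t)+\theta\le K'(t)+3\theta .
\end{align*}
Hence $\kappa_k(\pi)\le3\theta/\delta=1/k$, so that $g+\delta(1-b)\in\mathcal{G}_k$.

By Baire's theorem, $\mathcal{G}=\bigcap_k\mathcal{G}_k$ is dense. For $g\in\mathcal{G}$ and any $t$, all optimal plans are Monge plans. The half-sum of two optimal plans is optimal, so both are concentrated on one graph and therefore coincide. Existence and continuity follow from Theorem~\ref{t-general}.

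(d)$\Rightarrow$(c). Take $g\in\mathcal{G}$ with $|g|\le\varepsilon/2$.

(c)$\Rightarrow$(a). Given $\eta$, let $\overline X$ be the completion of $X$ and put
$$
Y=\overline X\times I,\quad\nu_t=\mu_t\otimes\lambda,\quad h_t(x,(x',s))=2\min\{d(x,x'),2\}/\eta(t).
$$
This family is admissible and $K(t)=0$. Let $F_t=(F'_t,W_t)$ generate a continuous family of $1$-optimal Monge plans. Since $(F'_t,W_t)$ takes $\mu_t$ to $\mu_t\otimes\lambda$, we have
$$
d_{KR}([\mu_t,W_t],\mu_t\otimes\lambda)\le\int\min\{d(x,F'_t(x)),2\}\,\mu_t(dx)\le\eta(t)/2 .
$$
The plans $[\mu_t,W_t]$ are continuous in $t$, being projections of $[\mu_t,F_t]$. Lemma~\ref{l-luzin} with $\eta/2$ now gives (\ref{rand}).
\end{proof}

We next give conditions under which (a) holds.

\begin{theorem}\label{t-suff}
Let $T$ and $X$ be metric spaces. A continuous family of non-atomic measures $\mu_t\in\PR(X)$ admits randomization in each of the following cases:

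{\rm(i)} all $\mu_t$ are absolutely continuous with respect to one Radon measure, or $X\subset\mathbb{R}$;

{\rm(ii)} $T$ is a $C$-space;

{\rm(iii)} $t\mapsto\mu_t$ is continuous in variation.
\end{theorem}
\begin{proof}
It is convenient to work on the circle. For a Borel function $w\colon X\to\mathbb{R}$ let $e(\mu,w)$ be the distance $d_{KR}$ between $[\mu,w\bmod1]$ and $\mu\otimes\lambda$ in $\PR(X\times\mathbb{S})$. Then
\begin{equation}\label{e-lip}
|e(\mu,w)-e(\mu,w')|\le\mu(|w-w'|),\quad |e(\mu,w)-e(\mu',w)|\le2\|\mu-\mu'\|.
\end{equation}
For continuous $w$ the function $e(\cdot,w)$ is weakly continuous, so $e$ is continuous on $\PR(X)\times C_b(X)$. The mapping $s\mapsto2\dist(s,\mathbb{Z})$ from $\mathbb{S}$ to $I$ is $2$-Lipschitz and takes $\lambda$ to $\lambda$. Hence it suffices to find, for every continuous $\eta\colon T\to(0,1]$, a continuous function $w\colon T\times X\to\mathbb{R}$ with $e(\mu_t,w_t)<\eta(t)$ for all $t$.

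(i) There is a Borel function $u$ on $X$ which, for every $t$, is continuous $\mu_t$-a.e. and injective on a set of full $\mu_t$-measure. If $X\subset\mathbb{R}$, take $u(x)=x$. If $m$ is a dominating measure, take a sequence of balls $B_n$ with $m$-null boundaries that separates the points of the (separable) support of $m$, and let $u=\sum_n3^{-n}1_{B_n}$.

The measures $\mu_t\circ u^{-1}$ are non-atomic and continuous in $t$. Let $G_t$ be their distribution functions and $U_t=G_t\circ u$. By P\'olya's theorem and the mapping theorem, the plans $[\mu_t,U_t]\in\Pi(\mu_t,\lambda)$ are continuous in $t$. Each $U_t$ is injective on a set of full $\mu_t$-measure, since the intervals of constancy of $G_t$ are null sets for $\mu_t\circ u^{-1}$.

Let $f\in C_b(X)$. By injectivity and Luzin's theorem, $f=\widetilde f_t\circ U_t$ holds $\mu_t$-a.e. for some bounded Borel function $\widetilde f_t$ on $I$. The quantities
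$$
\lambda(\widetilde f_t\psi)=\int f(x)\psi(U_t(x))\,\mu_t(dx),\quad\psi\in C(I),\qquad\lambda(\widetilde f_t^{\,2})=\mu_t(f^2)
$$
are continuous in $t$. So $t\mapsto\widetilde f_t\in L^2(\lambda)$ is weakly continuous and has continuous norm, hence is norm continuous. By the Riemann--Lebesgue lemma, for every integer $k\ne0$
$$
\int f\exp(2\pi ikNU_t)\, d\mu_t=\int_0^1\widetilde f_t(s)\exp(2\pi ikNs)\, ds\to0
$$
as $t\to t_0$ and the real number $N$ tends to $+\infty$. For $k=0$ the left-hand side tends to $\mu_{t_0}(f)$. The functions $f(x)\exp(2\pi iks)$ span a dense subspace of $C(\beta X\times\mathbb{S})$. Therefore $e(\mu_t,NU_t)\to0$ as $t\to t_0$, $N\to+\infty$.

Patching the rays $\{N\ge1\colon e(\mu_t,N'U_t)<\eta(t)/2\ \hbox{for all } N'\ge N\}$, we obtain a continuous function $N(t)\ge1$ with $e(\mu_t,N(t)U_t)<\eta(t)/2$. Lemma~\ref{l-luzin} gives a continuous $\zeta$ with $\mu_t(|\zeta_t-U_t|)<\eta(t)/(2N(t))$. By (\ref{e-lip}), the function $w_t=N(t)\zeta_t$ is as required.

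(ii) We first show that for a non-atomic $\mu$, a compact set $L\subset C_b(X)$ and $\delta>0$ there is a continuous function $z\colon X\to I$ such that
\begin{equation}\label{step}
e(\mu,v+cz)<e(\mu,v)+\delta,\quad e(\mu,v+z)<\delta\qquad\forall\, v\in L,\ c\in I .
\end{equation}
By (i) for a one-point parameter space, there are continuous functions $z_j\colon X\to I$ with $[\mu,z_j]\to\mu\otimes\lambda$. Then
$$
[\mu,(v+cz_j)\bmod1]\to\int_0^1[\mu,(v+cs)\bmod1]\, ds .
$$
Rotations of $\mathbb{S}$ are isometries preserving $\lambda$, so each measure under the integral is at distance $e(\mu,v)$ from $\mu\otimes\lambda$. By convexity, the limit is at distance at most $e(\mu,v)$. For $c=1$ the limit equals $\mu\otimes\lambda$. The functions $(v,c)\mapsto e(\mu,v+cz_j)$ are uniformly Lipschitz by (\ref{e-lip}), so they converge uniformly on $L\times I$. This gives (\ref{step}) with $z=z_j$ for large $j$.

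We now construct by induction locally finite open covers $\mathcal{U}_n$ of $T$ and continuous functions $z_{n,U}\colon X\to I$, $U\in\mathcal{U}_n$. Let $L_n(t)$ be the set of all sums
$$
\sum_{k<n}\ \sum_{U\in\mathcal{U}_k,\ U\ni t}c_{k,U}\,z_{k,U},\qquad c_{k,U}\in I,
$$
so that $L_1(t)=\{0\}$. We require that for $t\in U\in\mathcal{U}_n$, $v\in L_n(t)$ and $c\in I$
\begin{equation}\label{ind}
\begin{gathered}
e(\mu_t,v+cz_{n,U})<e(\mu_t,v)+2^{-n}\eta(t),\\
e(\mu_t,v+z_{n,U})<2^{-n}\eta(t).
\end{gathered}
\end{equation}
Suppose that the first $n-1$ covers are constructed. By local finiteness, all sets $L_n(t)$ with $t$ near a given point $t_0$ lie in one compact set $L$. Take $z$ from (\ref{step}) for $\mu_{t_0}$, $L$ and $\delta=2^{-n}\eta(t_0)$. Since $e$ is continuous and $L\times I$ is compact, this $z$ satisfies (\ref{ind}) in a neighborhood of $t_0$. For $\mathcal{U}_n$ take a locally finite open refinement of the cover by such neighborhoods, with the corresponding functions.

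Let $\mathcal{V}_n$ be the disjoint families from the definition of a $C$-space, and let $O_n$ be the union of the members of $\mathcal{V}_n$. Assign to each member of $\mathcal{V}_n$ a member of $\mathcal{U}_n$ containing it. By disjointness this gives a locally constant choice of $U_n(t)\in\mathcal{U}_n$ with $t\in U_n(t)$, for $t\in O_n$. Take a locally finite partition of unity $\{\varphi_n\}$ with ${\rm supp}\,\varphi_n\subset O_n$ and put
$$
c_n(t)=\frac{\varphi_n(t)}{\max_k\varphi_k(t)},\qquad w_t=\sum_{n\colon t\in O_n}c_n(t)\,z_{n,U_n(t)} .
$$
The function $w$ is continuous. For each $t$ the sum is finite, its part with indices less than $n$ lies in $L_n(t)$, and $c_l(t)=1$ for some $l$. Use the second inequality in (\ref{ind}) for $n=l$ and the first for $n>l$. We obtain $e(\mu_t,w_t)<\sum_{n\ge l}2^{-n}\eta(t)\le\eta(t)$.

(iii) Choose a locally finite partition of unity $\{\varphi_a\}_{a\in A}$ on $T$ and points $t_a$ such that $\|\mu_t-\mu_{t_a}\|<\eta(t)/4$ and $\eta(t_a)<2\eta(t)$ whenever $\varphi_a(t)>0$. Then $\varphi(t)=(\varphi_a(t))_{a\in A}$ is a continuous mapping to the set $\Sigma\subset\ell^1(A)$ of finitely supported probability vectors. The vectors with exactly $k$ nonzero coordinates form a topological sum of open $(k-1)$-dimensional simplices. Hence $\Sigma$ is a $C$-space.

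Apply (ii) over $\Sigma$ to
$$
\mu'_q=\sum_aq_a\mu_{t_a},\qquad\eta'(q)=\tfrac14\sum_aq_a\eta(t_a),\qquad q\in\Sigma .
$$
We get a continuous $w'$ with $e(\mu'_q,w'_q)<\eta'(q)$. For $w_t=w'_{\varphi(t)}$, estimate (\ref{e-lip}) gives
$$
e(\mu_t,w_t)<2\|\mu_t-\mu'_{\varphi(t)}\|+\eta'(\varphi(t))<\eta(t),
$$
as required.
\end{proof}

Theorems \ref{t-main} and \ref{t-suff} together give the following result.

\begin{corollary}\label{c-main}
Let $T,X,Y$ be metric spaces, with $Y$ complete, and let $(\mu_t,\nu_t,h_t)$ be an admissible family with non-atomic $\mu_t$. Assume one of the conditions {\rm(i)--(iii)} of Theorem~\ref{t-suff}. Then, for all $g$ in a dense $G_\delta$-subset of $C_b(T\times X\times Y)$ and all $t\in T$, the Kantorovich problem with the cost $h_t+g_t$ has a unique solution, which is a Monge plan and is continuous in $t$.

Moreover, for every $\varepsilon>0$ the costs $h_t$ have $\varepsilon$-optimal Monge mappings $F_t$ such that, for every $t$ and $\mu_t$-a.e. $x$,
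$$
F_{t_n}(x_n)\to F_t(x)\quad\hbox{whenever } t_n\to t,\ x_n\to x .
$$
\end{corollary}

The second assertion in case (iii), with $x_n=x$, contains \cite[Theorem~3.3]{Po}. The first assertion shows that the examples in \cite{BP} with Lebesgue marginals and no continuous optimal plans are destroyed by arbitrarily small perturbations of the cost. In case (i) one can take for $T$ the space of \emph{all} pairs $(\mu,\nu)$ with $\mu$ absolutely continuous on $\mathbb{R}^d$, with the weak topology, and any bounded continuous cost.

For a single measure, absence of atoms is enough for randomization. For families this is false, even when all spaces are compact.

\begin{theorem}\label{t-counter}
Let $T$ be a strongly infinite-dimensional metric space. There is a continuous family of non-atomic measures $\mu_t\in\PR(I^2)$, $t\in T$, such that no family of Monge plans $\sigma_t\in\Pi(\mu_t,\lambda)$ is continuous on $T$.
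\end{theorem}
\begin{proof}
Let $M$ be the set of probability measures on $I^2$ of the form $m^1+m^2$, where $m^i\ge0$ and the projection of $m^i$ to the $i$th axis is majorized by $4\lambda$. This set is convex and compact, and consists of non-atomic measures.

We first use the classical coincidence argument for essential mappings to construct a continuous family $m_t\in M$ such that
\begin{equation}\label{coin}
\hbox{for every continuous family } m'_t\in M \hbox{ there is } t \hbox{ with } m_t=m'_t .
\end{equation}
Take a sequence $\psi_n$ dense in $C(I^2,[1/3,2/3])$. The mapping $j(m)=(m(\psi_n))_n$ is an affine embedding of $M$ into $I^\infty$. Equip $I^\infty$ with the Hilbert metric $(\sum_n2^{-n}|a_n-b_n|^2)^{1/2}$ and let $P\colon I^\infty\to j(M)$ be the nearest point mapping, which is continuous. Let $(A_n,B_n)$ be the pairs from the definition of strong infinite-dimensionality. Take continuous functions $p_n\colon T\to I$ equal to $0$ on $A_n$ and to $1$ on $B_n$, and put
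$$
p=(p_n)_n,\qquad m_t=j^{-1}(P(p(t))).
$$
If $m'_t\in M$ is continuous, then $\{t\colon p_n(t)=m'_t(\psi_n)\}$ is a partition between $A_n$ and $B_n$. At a common point $t$ of these partitions we have $p(t)=j(m'_t)$, whence $m_t=m'_t$. This proves (\ref{coin}).

Let $\lambda^2$ be Lebesgue measure on the square and set
$$
\mu_t=\tfrac34\lambda^2+\tfrac14m_t .
$$
Suppose that the plans $[\mu_t,W_t]\in\Pi(\mu_t,\lambda)$ are continuous in $t$. By Lemma~\ref{l-luzin} there is a continuous $\zeta$ with $\mu_t(|\zeta_t-W_t|)<10^{-4}$, so that $\mu_t\{|\zeta_t-W_t|\ge0.01\}\le0.01$. Since $W_t$ is uniformly distributed under $\mu_t$,
\begin{equation}\label{small}
\mu_t(H_t)\le0.05,\quad\hbox{where } H_t=\{|\zeta_t-1/2|<0.01\}.
\end{equation}
For the same reason the sets $\{\zeta_t<1/2\}$ and $\{\zeta_t>1/2\}$ have $\mu_t$-measure at least $0.48$. Hence their areas are at least $\frac43(0.48-0.25)>1/4$.

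We claim that some measure in $M$ is concentrated on the compact set $Z_t=\{\zeta_t=1/2\}$. Let $S_1$ and $S_2$ be the projections of $Z_t$ to the axes. Suppose that there are points $x,x'$ with
$$
\zeta_t(x)<1/2,\quad x_1\notin S_1,\qquad\zeta_t(x')>1/2,\quad x'_2\notin S_2 .
$$
Then $\zeta_t<1/2$ on $\{x_1\}\times I$ and $\zeta_t>1/2$ on $I\times\{x'_2\}$, which is impossible because these segments meet. So either $\{\zeta_t<1/2\}\subset S_1\times I$ or $\{\zeta_t>1/2\}\subset I\times S_2$. Thus $\lambda(S_i)>1/4$ for some $i$. Lift the normalized Lebesgue measure on $S_i$ to $Z_t$ by the Borel mapping that picks in each fiber the point with the least other coordinate. The resulting measure belongs to $M$, which proves the claim.

Since $Z_{t_0}\subset H_t$ for $t$ near $t_0$, patching applies to the convex sets $\{m\in M\colon m(H_t)=1\}$. It gives a continuous family $m'_t\in M$ with $m'_t(H_t)=1$. At the point $t$ provided by (\ref{coin}) we get $\mu_t(H_t)\ge1/4$, contrary to (\ref{small}).
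\end{proof}

The last example shows that uniqueness for all $t$ at once does not follow from generic uniqueness for each $t$, and that the perturbation has to depend on the parameter.

\begin{example}\label{e-atoms}
{\rm
Let $X=Y=\{0,1\}$ with uniform marginals, $T=[-1,1]$ and $h_t(x,y)=t|x-y|$. The plans form a segment, and for fixed $t$ a generic cost has a unique optimal plan. But if $g$ is continuous and $|g|<1/2$, then the difference of the integrals of $h_t+g_t$ at the two endpoints of the segment changes sign on $T$. So for some $t$ all plans are optimal.

Now let $X=Y=I$, $\mu_t=\nu_t=\lambda$, $T=C(I^2)$ and $h_t=t$. Corollary~\ref{c-main} applies. However, if $g$ does not depend on $t$, then the perturbed cost vanishes at $t=-g$.
}
\end{example}

\begin{remark}
\rm
The continuity asserted for exact solutions in Theorem~\ref{t-main}(d) is weak continuity of plans. Joint continuity almost everywhere is proved only for approximate solutions.

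Theorem~\ref{t-main} is a complete criterion for an individual family $\mu_t$. As for the metric spaces $T$ over which \emph{every} continuous non-atomic family admits randomization, we have shown that this class contains all $C$-spaces and no strongly infinite-dimensional space. We do not know the answer for spaces of neither type.
\end{remark}

\end{document}
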